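# Match without Mix: A Rollback Approach for Learning Models from Unknown Mixture Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the adaptation problem of Faw et al. A learner samples from $K$ training distributions, and can evaluate its loss on a validation distribution that is an unknown mixture of them. Their benchmark is a *Genie* that is told the mixture. We ask how many extra stochastic gradients it costs not to be told.

For smooth, strongly convex losses with a fixed condition number, if the Genie needs $N$ gradients, then the minimax budget at confidence $1-\delta$ is $\Theta(N+K\sqrt N\log(1/\delta))$. When $K\log K=o(\sqrt N)$, we match the Genie even in the leading constant, using a nearly optimal $\tilde O(K)$ validation queries. Finding a good mixture requires $\Omega(KN)$ gradients, so the model can be learned well before its mixture can.

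## 1 Introduction

Suppose that a model is to serve a new population, and that the training data come from $K$ other populations. Faw et al. [1] assume that the new population is a mixture of the old ones. Their algorithm, Mix&Match, divides a budget of $\Lambda$ SGD iterations among candidate mixtures, guided by the validation loss. It returns a mixture with simple regret $\tilde O(\Lambda^{-c})$, where $c$ depends on a near-optimality dimension.

One of their experiments includes a Genie that runs SGD on the true mixture, and Mix&Match is competitive with it. Can a learner be guaranteed to keep up with the Genie? One would expect to lose a factor of $K$, because it can take the Genie's whole budget to decide whether a single source is useful.

We show that this factor can be avoided. Gradient noise hides a source's usefulness only if it moves the validation loss, and a learner that discards its harmful steps profits from such noise.

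Let $N$ be the Genie's budget, defined in Section 4. Our contributions are the following.

**(i) Rollback makes the cost of the sources additive.** A bandit chooses the source of each SGD step, and any step that raises the validation loss is undone. For a fixed condition number, this needs $O(N+K\sqrt N\log(1/\delta))$ steps (Theorem 1).

**(ii) The Genie's constant with few validation queries.** A second algorithm has leading term $(1+\gamma)N$ for any $\gamma>0$, with no factor of the condition number. Its number of validation queries is nearly linear in $K$ and polylogarithmic in $N$ (Theorem 2).

**(iii) Matching lower bounds.** The terms $N$ and $K\sqrt N\log(1/\delta)$ are both necessary, and so are $\Omega(K)$ validation queries. The cost rises to $\Omega(KN)$ if the samples are allocated in advance, or if the gradients have only bounded variance (Theorem 3).

## 2 Related Work

Most guarantees for this problem go through the mixture weights. Besides [1], Mansour et al. [2] select weights using a small target sample, with the source sample sizes fixed. Das et al. [3] analyze bilevel weight updates, assuming that the validation loss is convex in the weights.

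The closest comparison with an informed learner is MeritFed, by Tupitsa et al. [4]. Per iteration, it matches SGD on those clients that share the target distribution, but each iteration takes a gradient from every client. By Theorem 3, any such fixed allocation loses a factor of $K$ in our setting. Haghtalab et al. [5] obtain additive dependence on $K$ through adaptive sampling, for the different goal of minimizing the worst loss over the sources.

Both ingredients of our first algorithm are known. Graves et al. [6] and Guo et al. [7] choose training sources with bandits rewarded by learning progress or validation performance. Zeno++ [8] rejects updates using a validation score, and its analysis counts only the accepted updates. To our knowledge, the additive bound obtained by combining them, and the minimax budget itself, are new.

Our proofs adapt several established tools. The bandit is a variant of the implicitly normalized forecaster of Audibert and Bubeck [9]. The second algorithm uses variance reduction [10, 11] and orthogonal greedy approximation [12]. Its clean-up step resembles width reduction [13], and we analyze that step by sample compression [14].

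## 3 Problem Setting and Model

### 3.1 Data model

The learner can draw independent samples $z$ from sources $p_1,\dots,p_K$.

**Assumption 1.** The validation distribution is $p^{(te)}=\sum_i\alpha_i^*p_i$ for an unknown probability vector $\alpha^*$.

This follows from Assumptions 1 and 2 of [1]. We call source $i$ *relevant* if $\alpha_i^*>0$.

### 3.2 Loss function model

Let $f(w;z)$ be a loss that is differentiable in $w\in\mathbb R^d$. The validation loss is $F(w)=\mathbb E_{z\sim p^{(te)}}f(w;z)$, with minimizer $w^*$ and minimum $F^*$.

**Assumption 2.** $F$ is $\mu$-strongly convex, and $\nabla f(\cdot;z)$ is $\beta$-Lipschitz for $p^{(te)}$-almost every $z$.

**Assumption 3.** $\|\nabla f(w^*;z)\|\le\sigma$ for $p^{(te)}$-almost every $z$.

These follow from Assumptions 3 and 4 of [1], with $\sigma^2=\mathcal G(\alpha^*)$. They place no restriction on irrelevant sources. We write $\kappa=\beta/\mu$.

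## 4 Problem Formulation

The learner knows $K,\mu,\beta,\sigma$, and a point $w_0$ and number $\Delta$ with $F(w_0)-F^*\le\Delta$. It has two budgets:

- $\Lambda$ **gradients** $\nabla f(w;z)$, each on a new sample from a chosen source or on an earlier sample;
- $Q$ **validation queries**, each returning a value $F(w)$.

Given $0<\varepsilon<\Delta$ and $0<\delta\le1/2$, an algorithm is *correct* if on every instance it returns $\hat w$ with $F(\hat w)-F^*\le\varepsilon$ with probability at least $1-\delta$. The budgets may not depend on $d$. Let $\Lambda^*$ be the least gradient budget of a correct algorithm with finite $Q$.

Define
$$
N=\frac{\sigma^2}{2\mu\varepsilon},\qquad J=\Big\lceil\log_2\frac\Delta\varepsilon\Big\rceil,\qquad R(\delta)=J\Big(\kappa^3+\kappa K\log\frac J\delta\Big).
$$
Theorem 3(a) and the case $K=1$ of Theorem 2 show that the Genie's minimax budget is $(1+o(1))N$ as $\varepsilon\to0$. The term $R$ is a burn-in cost, polylogarithmic in $\Delta/\varepsilon$.

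**Remark 1 (The validation oracle).** As in [1], the oracle is exact, and we do not treat finite validation samples. Apart from $w_0$, our first algorithm queries only models produced by SGD steps, as Mix&Match does. The second also queries other points of $w_0$ plus the span of the computed gradients, and takes finite differences. The lower bounds allow arbitrary queries.

**Remark 2 (A model versus a mixture).** Our objective is problem (1) of [1]. Their simple regret instead scores a mixture by the validation loss of its optimal model, and that task is harder.

Take $f(w;z)=\mu w^2/2-wz$ with $z=\pm\sigma/2$ and $N$ large. Let the target be one source with mean $3\sigma/\sqrt N$, and let the others have mean zero. A mixture with regret at most $\varepsilon$ puts weight at least $2/3$ on the target. Since $F$ does not reveal the target's index, finding it is best-arm identification with known biases. This takes $\Omega(KN)$ samples at a small constant error probability [15].

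## 5 Algorithm

We first explain the ideas informally.

**Undoing harmful steps makes rewards nonnegative.** Near the final accuracy, the hardest case is $\|\nabla F\|\approx\rho=\sigma/\sqrt N$. A Genie step of size $\eta$ then gains about $\eta\rho^2$ on average, while a single step can change $F$ by about $\eta\rho\sigma$, which is $\sqrt N$ times more. Detecting the sign of the mean therefore takes about $N$ samples per source. Once harmful steps are undone, all gains are nonnegative. A bandit can then collect a constant fraction of any mixture's total gain, less $O(K)$ maximal gains. *This deficit amounts to $K\sqrt N$ Genie steps.*

**Choosing the source.** The procedure $\mathrm{Bandit}(\gamma)$, for $\gamma\le1/6$, keeps a vector $S\in\mathbb R^K$, initially zero. Let $\theta=\sqrt K/(2\gamma)$. In each round it sets
$$
q_i=\frac{\theta^2}{(A-S_i)^2},\qquad \pi_i=(1-\gamma)q_i+\frac\gamma K,
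$$
where $A>\max_iS_i$ is the unique number with $\sum_iq_i=1$. It draws $I\sim\pi$, receives a reward $X\in[0,1]$, and adds $X/\pi_I$ to $S_I$.

**Algorithm 1: Rollback.** The inputs are a point $w$, a direction rule $g(w;z)$, and numbers $M,a,\rho,D,\delta$.

1. Set $\eta=a\rho/(\beta M^2)$, $B=\eta\rho M$, and
$$T=1+\Big\lfloor \frac{4\beta M^2D}{a^2\rho^2}+\frac{144KM}{a}\log\frac e\delta\Big\rfloor.$$
2. Start $\mathrm{Bandit}(1/6)$ and repeat $T$ times:
   - Draw $I$ from the bandit and $z\sim p_I$. Let $w'=w-\eta g(w;z)$.
   - Give the reward $X=\min\{1,(F(w)-F(w'))_+/B\}$.
   - If $F(w')<F(w)$, replace $w$ by $w'$.
3. Return $w$.

**Paying for the noise once.** With ordinary stochastic gradients, our bound for Rollback has leading term $O(\kappa N)$. To remove $\kappa$, we compute one accurate estimate $x$ of $m=\nabla F(\bar w)$ at an anchor $\bar w$. We then run Rollback with the variance-reduced direction $\nabla f(w;z)-\nabla f(\bar w;z)+x$.

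**Estimating a gradient by projection.** For a unit vector $u$, a *probe with tolerance $\xi$* is
$$
\operatorname{pr}(u)=\frac{F(\bar w+hu)-F(\bar w)}{h},\qquad h=\frac{2\xi}\beta.
$$
By smoothness, it is within $\xi$ of $\langle m,u\rangle$.

Fix $\zeta>0$. We maintain a subspace $V$, initially $\{0\}$. *Inserting* a vector $v\notin V$ adds its Gram–Schmidt direction $e_j$ to an orthonormal basis of $V$, and probes $e_j$ with tolerance $2^{-j}\zeta$. Inserting $v\in V$ does nothing. The estimate and the unobserved residual are
$$
x=\sum_j\operatorname{pr}(e_j)e_j,\qquad r=m-P_Vm,
$$
where $P_V$ is the orthogonal projection. Thus $\|x-P_Vm\|\le\zeta$.

A candidate vector $v\ne0$ is probed once, along $u=v/\|v\|$, with tolerance $\zeta$. Its *score* is
$$
\psi(v)=\big(|\operatorname{pr}(u)-\langle x,u\rangle|-2\zeta\big)_+,
$$
and $\psi(0)=0$. Scores can be updated without further queries as $V$ grows. They satisfy
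$$
|\langle r,u\rangle|-4\zeta\le\psi(v)\le|\langle r,u\rangle|.\tag{1}
$$
In particular, inserting $v$ lowers $\|r\|^2$ by at least $\psi(v)^2$.

**Reserves keep the number of queries small.** To save queries, we work with large batches. The bandit needs only about $K$ rounds if its rewards can be capped near their mean. Such a cap is harmless unless some source is much more useful than the mixture. We therefore hold a few probed batches from every source in reserve, and insert one whenever its score becomes large. *The unused batches certify that no relevant source is exceptionally useful.*

**Algorithm 2: Estimate.** The inputs are $\bar w$, numbers $\rho<\bar\rho\le M$, and $\gamma,\delta$. Set $\zeta=\gamma\rho^2/(4M)$. For each integer $j\ge0$ with $s=(1+\gamma)^{j/2}\rho<\bar\rho$, in decreasing order, run the following phase. The subspace $V$ is kept between phases.

1. With $\delta'=\delta/((j+1)(j+2))$ and a large absolute constant $C_1$, set
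$$
n=\frac{M^2}{s^2},\qquad L=\Big\lceil \frac{C_1}{\gamma^3}\log\frac K{\delta'}\Big\rceil,\qquad b=\Big\lceil\frac{\gamma^2n}{KL}+\frac{2\sqrt n}\gamma\Big\rceil,
$$
$$
\tau=s\sqrt{b/n},\qquad T=\big\lceil(1+26\gamma)\gamma n/b\big\rceil+KL.
$$
2. For each $i$, let the *pilot* $c_i$ be the average of $Lb$ fresh gradients at $\bar w$ from source $i$. Insert all pilots.
3. A *batch* from source $i$ is an average of $b$ fresh gradients at $\bar w$ from that source, minus $c_i$. Put $L$ batches in each source's reserve.
4. Start a new $\mathrm{Bandit}(\gamma)$ and repeat $T$ times:
   - **Clean up.** While some reserve batch has score at least $\tau/\gamma$, remove the first such batch, insert it, and add 20 new batches to the same reserve. Batches are ordered by source and then by time of creation.
   - **Advance.** Draw $I$ and a fresh batch $v$ from source $I$. Give the reward $X=\min\{1,\gamma\psi(v)^2/(20\tau^2)\}$, and then insert $v$.

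After the last phase, return $x$.

**Algorithm 3: Match.** Fix $\gamma\le1/26$ and set $\bar w=w_0$. For each integer $k\ge0$ with $\varepsilon_k=\gamma^{-k}\varepsilon<\Delta$, in decreasing order:

1. Set $\rho_k=\sqrt{2\mu\varepsilon_k}$, $\bar\rho_k=\kappa\rho_k/\sqrt\gamma$, and $\delta_k=\delta/(2(k+1)(k+2))$.
2. Obtain $x$ from Estimate at $\bar w$, with $\rho=(1-2\gamma)\rho_k$, $\bar\rho=\bar\rho_k$, $M=\sigma+\bar\rho_k$, and failure probability $\delta_k$.
3. Run Rollback from $\bar w$ with $g(w;z)=\nabla f(w;z)-\nabla f(\bar w;z)+x$ and
$$(M,a,\rho,D,\delta)=(4\bar\rho_k,\ \gamma\rho_k,\ \rho_k,\ \varepsilon_k/\gamma,\ \delta_k).$$
   Replace $\bar w$ by its output.

After the last epoch, return $\bar w$.

## 6 Theoretical Results

The proofs are in the appendices. Throughout, $C$ denotes an absolute constant and $C_\gamma$ a constant depending only on $\gamma$. Their values may change from line to line.

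### 6.1 Rollback makes the cost of the sources additive

**Theorem 1.** Under Assumptions 1–3, $J$ successive calls of Rollback with $g=\nabla f$ give a correct algorithm with
$$
\Lambda\le C\Big(\kappa N+K\sqrt N\log\frac1\delta+R(\delta)\Big),\qquad Q\le\Lambda+1.
$$

The main step, Lemma 2, does not use convexity. For a smooth nonconvex loss with gradients bounded by $M$, it shows that Rollback visits a point with $\|\nabla F\|\le\rho$, with probability $1-\delta$, within
$$O\big(1+\beta M^2\Delta/\rho^4+K(M/\rho)\log(1/\delta)\big)$$
steps. The first nonconstant term is the usual bound for SGD on the target itself.

### 6.2 Few validation queries suffice for the Genie's constant

**Theorem 2.** Under Assumptions 1–3, for every $0<\gamma\le1/26$, Match is correct with budgets
$$
\Lambda\le(1+C\gamma)N+C_\gamma\Big(K\sqrt N\log\frac K\delta+R(\delta/K)\Big),\qquad Q\le C_\gamma R(\delta/K).
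$$

For fixed $\kappa$ and $\gamma$, the number of queries is $O(KJ\log(KJ/\delta))$.

### 6.3 Each cost is necessary

**Theorem 3.** Let $N>1$ and $\Delta\ge\sigma^2/(2\mu)$. The following hold for every correct algorithm with finite budgets, even if it knows $f$ and sees the samples.

**(a)** $\Lambda\ge N-1$, even if the algorithm is told $\alpha^*$. If it is not told $\alpha^*$ and fixes the number of samples from each source in advance, then $\Lambda\ge K(N-1)$.

**(b)** $\Lambda\ge K(\sqrt N-1)\log(1/\delta)$.

**(c)** If $K\ge2$ and $N\ge2^{14}K$, then $Q>K/4$.

**(d)** If the algorithm remains correct when Assumption 3 is weakened to $\mathbb E_{p^{(te)}}\|\nabla f(w^*;z)\|^2\le\sigma^2$, then $\Lambda\ge K(N-1)\log(1/\delta)$.

By (d), the almost-sure gradient bound used in [1] changes the answer, since a variance bound alone forces the factor $K$.

### 6.4 Putting it together: the price of not knowing the mixture

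**Corollary 1.** Let $\Delta=\sigma^2/(2\mu)$ and $N\ge2$.

1. For fixed $\kappa$, uniformly in $K$, $N$ and $\delta$,
$$\Lambda^*=\Theta\big(N+K\sqrt N\log(1/\delta)\big).$$
2. Fix $\delta$ and let $N\to\infty$ with $\kappa^3=o(N/\log N)$. If $K\log K=o(\sqrt N)$, then $\Lambda^*=(1+o(1))N$. If $K/\sqrt N\to\infty$, then $\Lambda^*/N\to\infty$.

For fixed $\kappa$ and $\delta$, and $\Lambda$ at least a large multiple of $K$, the optimal excess loss is therefore of order
$$
\frac{\sigma^2}{\mu}\Big(\frac1\Lambda+\frac{K^2}{\Lambda^2}\Big).
$$
We do not claim that the burn-in $R$, or the extra $\log K$ in Theorem 2, is optimal.

## Appendix A: Standard Facts

**(F1)** A $\beta$-smooth function satisfies
$$|F(w+v)-F(w)-\langle\nabla F(w),v\rangle|\le\beta\|v\|^2/2.$$
A $\mu$-strongly convex function satisfies
$$
\frac\mu2\|w-w^*\|^2\le F(w)-F^*\le\frac{\|\nabla F(w)\|^2}{2\mu}.
$$

**(F2)** With probability at least $1-\delta$, an average of $k$ i.i.d. vectors of norm at most $M$ is within $M(1+\sqrt{2\log(1/\delta)})/\sqrt k$ of its mean. This is McDiarmid's inequality applied to the norm of the error.

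**(F3)** Let $y=a+\sum_j\xi_j$, where the $\xi_j$ are independent and centered, with $|\xi_j|\le\gamma$. Let $G$ be Gaussian with the same mean and variance as $y$. Then, for every 1-Lipschitz $\phi$,
$$|\mathbb E\phi(y)-\mathbb E\phi(G)|\le3\gamma.$$
Indeed, Stein's bound [16, Theorem 3.1] gives $3\sum_j\mathbb E|\xi_j|^3/\sum_j\mathbb E\xi_j^2$, and the case of zero variance is trivial.

**(F4)** Among balls of a given radius, a Gaussian measure gives the most mass to the one centered at its mean (Anderson's inequality). Also, $\Pr(\chi_k^2\le tk)\le(et)^{k/2}$ for $0<t<1$.

## Appendix B: Analysis of Rollback

Let $\mathcal F_{t-1}$ contain everything that happens before the bandit draws $I_t$. Define
$$
\bar X_t=\sum_i\alpha_i^*\,\mathbb E[X_t\mid\mathcal F_{t-1},I_t=i].
$$
This is the reward that the true mixture would earn, on average, from the current state.

**Lemma 1.** For fixed $T$, with probability at least $1-\delta$, $\mathrm{Bandit}(\gamma)$ satisfies
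$$
\sum_{t\le T}X_t\ge(1-3\gamma)\sum_{t\le T}\bar X_t-\frac K{\gamma^2}\log\frac e\delta.
$$

*Proof.* Consider the potential
$$
\Phi(S)=\min_{A>\max_iS_i}\Big\{A+\theta^2\sum_i\frac1{A-S_i}\Big\}.
$$
Its minimizer is the $A$ used by the algorithm. We have $\Phi(S)\ge\max_iS_i$ and $\Phi(0)=2\theta\sqrt K=K/\gamma$.

By the AM–GM inequality, $\gamma q_i+\gamma/K\ge\sqrt{q_i}/\theta=1/(A-S_i)$. Writing $\Gamma=A-S_I$, we get
$$\pi_I\ge(1-2\gamma)q_I+1/\Gamma.$$
Hence $X/\pi_I<\Gamma$, and the same $A$ remains feasible after the update. The potential therefore increases by at most
$$
\theta^2\Big(\frac1{\Gamma-X/\pi_I}-\frac1\Gamma\Big)=\frac{q_IX}{\pi_I-X/\Gamma}\le\frac X{1-2\gamma}.
$$
Let $Y_t=\alpha^*_{I_t}X_t/\pi_{t,I_t}$. Summing over rounds gives, for the final $S$,
$$
\sum_tY_t=\langle\alpha^*,S\rangle\le\frac K\gamma+\frac{\sum_tX_t}{1-2\gamma}.\tag{2}
$$

We have $0\le Y_t\le K/\gamma$ and $\mathbb E[Y_t\mid\mathcal F_{t-1}]=\bar X_t$. Take $\lambda=2\gamma^2/K$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$,
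$$
\mathbb E[e^{-\lambda Y_t}\mid\mathcal F_{t-1}]\le e^{-\lambda(1-\gamma)\bar X_t}.
$$
Markov's inequality for the resulting supermartingale shows that, with probability at least $1-\delta$,
$$
\sum_tY_t\ge(1-\gamma)\sum_t\bar X_t-\frac K{2\gamma^2}\log\frac1\delta.
$$
Combining this with (2) proves the lemma. ∎

**Lemma 2.** Let $F$ be $\beta$-smooth, and start Rollback in the set $\mathcal S=\{w:F(w)-\inf F\le D\}$. Suppose that for every $w\in\mathcal S$ with $\|\nabla F(w)\|>\rho$, and for $z\sim p^{(te)}$,
$$
\|g(w;z)\|\le M\ \text{almost surely},\qquad\langle\mathbb Eg(w;z),\nabla F(w)\rangle\ge a\|\nabla F(w)\|.
$$
Then, with probability at least $1-\delta$, some iterate has $\|\nabla F\|\le\rho$. If $F$ is $\mu$-strongly convex, the output then has excess loss at most $\rho^2/(2\mu)$.

*Proof.* The loss never increases, so all iterates lie in $\mathcal S$. Consider a round with $\|\nabla F(w)\|>\rho$. Let $u=\nabla F(w)/\|\nabla F(w)\|$ and
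$$
Z=\eta\rho\langle u,g(w;z)\rangle-\beta\eta^2M^2/2.
$$
For a sample from a relevant source, $Z\le B$. If $Z>0$, then $\langle u,g\rangle>0$, and (F1) gives $F(w)-F(w')\ge Z$. So $BX\ge Z$ whatever the sign of $Z$, and
$$
\bar X_t\ge\frac{\eta\rho a-\beta\eta^2M^2/2}{B}=\frac a{2M}.
$$

Suppose that all $T$ rounds are of this kind. The total decrease of $F$ is at least $B\sum_tX_t$ and at most $D$. On the event of Lemma 1,
$$
\frac DB\ge\frac{Ta}{4M}-36K\log\frac e\delta.
$$
Since $B=a\rho^2/(\beta M)$, this contradicts the choice of $T$. The last claim follows from (F1) and the monotonicity of the loss. ∎

**Proof of Theorem 1.** For $j=J-1,\dots,0$, let $\varepsilon_j=2^j\varepsilon$ and $\rho_j=\sqrt{2\mu\varepsilon_j}$. Call Rollback from the previous output, with
$$
a=\rho=\rho_j,\qquad D=2\varepsilon_j,\qquad M=\sigma+2\kappa\rho_j,\qquad\delta_j=\frac\delta{(j+1)(j+2)}.
$$
On $\mathcal S$, (F1) gives $\beta\|w-w^*\|\le2\kappa\rho_j$, so $\|\nabla f(w;z)\|\le M$. Also $\mathbb E\nabla f(w;z)=\nabla F(w)$. By Lemma 2, call $j$ reduces the excess loss from at most $2\varepsilon_j$ to at most $\varepsilon_j$, except with probability $\delta_j$. These probabilities sum to at most $\delta$.

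Call $j$ takes at most
$$1+4\kappa(M/\rho_j)^2+144K(M/\rho_j)\log(e/\delta_j)$$
steps, where $M/\rho_j=2^{-j/2}\sqrt N+2\kappa$. Summing over $j$ gives the stated budget. ∎

## Appendix C: Estimating the Validation Gradient

In this appendix, $\gamma\le1/26$, $\|m\|\le\bar\rho$, and $\|\nabla f(\bar w;z)\|\le M$ for $p^{(te)}$-almost every $z$. For relevant $i$, let $m_i=\mathbb E_{z\sim p_i}\nabla f(\bar w;z)$, so that $m=\sum_i\alpha_i^*m_i$.

Fix a phase and condition on the earlier phases. By (F2) and the choice of $L$, with probability at least $1-\delta'/3$,
$$
\|c_i-m_i\|^2\le\gamma M^2/b\quad\text{for all relevant }i.\tag{3}
$$
Condition on pilots that satisfy (3).

Consider a state with $\|r\|>s$. For a fresh batch $v$ from a relevant source $i$, define
$$
y=\frac{\langle r,v\rangle}{s\|r\|},\qquad\nu=\frac{\sqrt b\,\|v\|}M,\qquad\omega=\frac{\psi(v)}\tau,\qquad a_i=\mathbb Ey.
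$$
These quantities satisfy
$$
\sum_i\alpha_i^*a_i=\frac{\|r\|}s>1,\qquad\mathbb E\nu^2\le1+\gamma,\qquad\omega\nu\ge|y|-\gamma\nu.\tag{4}
$$
The first relation uses $\langle r,c_i\rangle=0$ and $\langle r,m\rangle=\|r\|^2$. The second uses (3). The third uses (1), $\tau=s^2\sqrt b/M$ and $4\zeta\le\gamma\tau$.

Moreover, $y-a_i$ is a sum of $b$ independent centered terms, each bounded by $2M/(bs)=2\sqrt n/b\le\gamma$. So (F3) applies to $y$.

Call a state *bad for $i$* if $\|r\|>s$ and $a_i>5/\gamma$.

**Lemma 3 (The reserves certify the sources).** With conditional probability at least $1-\delta'/3$, no clean-up in the phase ends in a state that is bad for a relevant source.

*Proof.* Call a batch *eligible* if its score is at least $\tau/\gamma$. Each clean-up terminates, because each of its insertions lowers $\|r\|^2$ by at least $\tau^2/\gamma^2$.

First fix a state that is bad for $i$, and draw a fresh batch from source $i$. Applying (F3) to $\phi(y)=\min\{1,(y-a_i+1)_+\}$ gives
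$$\Pr(y>a_i-1)\ge1/2-3\gamma\ge3/8.$$
Markov's inequality gives $\Pr(\nu>4)\le1/8$. So with probability at least $1/4$, (4) yields
$$\omega\ge(5/\gamma-1)/4-\gamma\ge1/\gamma,$$
and the batch is eligible.

The actual state depends on the reserves, so we use a compression argument. Draw in advance an i.i.d. sequence of reserve batches for each source, independently of the randomness for the advance steps. Fix a relevant source $i$, a round $t$, an integer $k\ge0$, and a set $U\subseteq\{1,\dots,L+20k\}$ of size $k$.

Define a modified run that never selects a reserve batch of source $i$ whose index is outside $U$. Its state after clean-up $t$ is independent of all those batches.

Suppose that, by the end of clean-up $t$, the real run has inserted exactly the batches $U$ from reserve $i$. Then the two runs agree up to that time. Indeed, by induction, the first eligible batch in the real run is always allowed in the modified run, and so is first there too. When the real run has no eligible batch, neither does the modified run.

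In this case reserve $i$ has received $L+20k$ batches, and the $L+19k$ outside $U$ are all ineligible. Given a bad state of the modified run, this has probability at most $(3/4)^{L+19k}$.

Now sum over $U$ and $k$, using $\binom lk\le9^k(10/9)^l$. Clean-up $t$ ends in a state that is bad for $i$ with probability at most
$$
\sum_{k\ge0}\binom{L+20k}k\Big(\frac34\Big)^{L+19k}\le\sum_{k\ge0}12^k\Big(\frac56\Big)^{L+20k}\le2\Big(\frac56\Big)^L.
$$
Since $n/b\le KL/\gamma^2$, we have $T\le3KL/\gamma$. A union bound over $i$ and $t$ gives $6K^2L\gamma^{-1}(5/6)^L$, which is at most $\delta'/3$ for large $C_1$. ∎

**Lemma 4 (One phase).** If a phase starts with $\|r\|^2\le(1+\gamma)s^2$, then it ends with $\|r\|\le s$ with probability at least $1-\delta'$. It uses at most
$$(1+70\gamma)\gamma n+12KL\sqrt n/\gamma$$
gradients and $CKL/\gamma$ queries.

*Proof.* Work on the intersection of (3), the event of Lemma 3, and the event of Lemma 1 with failure probability $\delta'/3$. Suppose that the phase ends with $\|r\|>s$. Since $\|r\|$ never increases, every advance step then starts with $\|r\|>s$ and with $a_i\le5/\gamma$ for all relevant $i$.

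Let $H=20/\gamma$ and $\phi(y)=\min\{y_+,10/\gamma\}$. We have $HX=\min\{H,\omega^2\}$ and $H\ge2\phi(y)$. From $\omega^2\ge2\omega\nu-\nu^2$ and (4),
$$
HX\ge2\phi(y)-2\gamma\nu-\nu^2.
$$

The interval $[2a_i-10/\gamma,\,10/\gamma]$ is centered at $a_i$ and has a nonpositive left endpoint. Hence $\phi$ dominates the map that clips to this interval. By symmetry, a Gaussian $G$ with mean $a_i$ has $\mathbb E\phi(G)\ge a_i$. Then (F3) gives $\mathbb E\phi(y)\ge a_i-3\gamma$.

Averaging over $\alpha^*$, and using (4) and $\mathbb E\nu\le3/2$, we obtain
$$
H\bar X_t\ge2(1-3\gamma)-3\gamma-(1+\gamma)=1-10\gamma.
$$
By (1) and Lemma 1, the advance steps lower $\|r\|^2$ by at least
$$
\tau^2H\sum_tX_t\ge\tau^2\Big((1-13\gamma)T-\frac{20K}{\gamma^3}\log\frac{3e}{\delta'}\Big)\ge\tau^2\,\frac{\gamma n}b=\gamma s^2.
$$
The second inequality uses $(1-13\gamma)(1+26\gamma)\ge1$, $1-13\gamma\ge1/2$, and the choice of $L$. So the phase ends with $\|r\|\le s$, a contradiction.

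It remains to count. The clean-ups make at most
$$\frac{2s^2}{(\tau/\gamma)^2}=\frac{2\gamma^2n}b\le2KL$$
insertions in total. The pilots, initial reserves, refills and advance steps therefore use at most $2KLb+40\gamma^2n+Tb$ gradients. The gradient bound follows from
$$
Tb\le(1+26\gamma)\gamma n+2KLb,\qquad KLb\le\gamma^2n+3KL\sqrt n/\gamma,
$$
where we used $n\ge1$. There are $K$ pilots and at most $41KL+T$ batches, and each costs at most two queries. ∎

**Lemma 5.** Let $\ell=1+\log(\bar\rho/\rho)$. With probability at least $1-\delta$, Estimate returns $x$ with $\|x-m\|\le(1+\gamma)\rho$, using at most
$$
(1+C\gamma)\frac{M^2}{\rho^2}+C_\gamma K\frac M\rho\log\frac K\delta
$$
gradients and $C_\gamma K\ell\log(K\ell/\delta)$ queries.

*Proof.* The first phase meets the hypothesis of Lemma 4 because $\|m\|\le\bar\rho$, and each successful phase establishes it for the next. The failure probabilities sum to at most $\delta$. At the end, $\|x-m\|\le\rho+\zeta\le(1+\gamma)\rho$.

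Phase $j$ has $n_j=(1+\gamma)^{-j}M^2/\rho^2$ and $L_j\le C_\gamma\log(K(j+2)/\delta)$. Hence
$$
\sum_j\gamma n_j\le(1+\gamma)\frac{M^2}{\rho^2},\qquad\sum_jL_j\sqrt{n_j}\le C_\gamma\frac M\rho\log\frac K\delta.
$$
This gives the gradient bound. There are at most $C_\gamma\ell$ phases, which gives the query bound. ∎

## Appendix D: Lower Bounds

All instances use $w_0=0$ and
$$
f(w;z)=\frac\mu2\|w\|^2-\langle w,z\rangle.
$$
In this appendix, $m=\mathbb E_{p^{(te)}}z$ and $\rho=\sigma/\sqrt N$. Then $\nabla f(w^*;z)=m-z$, and a validation query reveals only $\langle w,m\rangle$. An output succeeds exactly when $\|\mu\hat w-m\|\le\rho$. The initial gap is at most $\Delta$ whenever $\|m\|\le\sigma$. By stopping it if necessary, we may assume that the algorithm respects its budgets on all inputs.

**Lemma 6.** Let $m\sim\mathcal N(m_0,s^2I_d)$. Suppose that a procedure with independent randomness makes at most $Q<d$ adaptive linear measurements of $m$ and returns $\hat m$. Then
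$$\Pr(\|\hat m-m\|\le\rho)\le\Pr(s^2\chi^2_{d-Q}\le\rho^2).$$

*Proof.* We may assume that there are exactly $Q$ measurements, in orthonormal directions. By induction on the measurements, the posterior is Gaussian with covariance $s^2\Pi$, where $\Pi$ projects onto the orthogonal complement of those directions. Apply (F4). ∎

**Proof of Theorem 3(a).** Suppose that the algorithm takes at most $n<N-1$ samples from source $i$. Make that source the target, and let the others be point masses at zero. Choose $\sigma'<\sigma$ with $\sigma'^2/(n+1)>\rho^2$.

Draw $m\sim\mathcal N(0,\sigma'^2I_d/d)$. Source $i$ returns $m+\xi$, where $\xi\sim\mathcal N(0,\sigma'^2I_d/d)$ is conditioned on $\|\xi\|\le\sigma$. By symmetry, its mean is $m$. As $d\to\infty$, the instance is valid with probability $1-o(1)$. Removing the conditioning changes the law of the $n$ samples by $o(1)$ in total variation.

Give the algorithm all $n$ unconditioned samples in advance. The posterior covariance of $m$ is then $\sigma'^2I_d/((n+1)d)$. Since $\chi^2_{d-Q}/d\to1$ in probability, Lemma 6 shows that the success probability tends to zero, a contradiction.

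The argument allows the algorithm to know $i$, which proves the first claim. Applying it to each source proves the second. ∎

**Proof of Theorem 3(b).** Fix $q\in(N^{-1/2},1)$ and $\sigma'<\sigma$ with $q\sigma'>\rho$. Independently draw a uniform index $I$ and $z_0\sim\mathcal N(0,\sigma'^2I_d/d)$. Source $I$ is the target. It returns $z_0$ with probability $q$ and zero otherwise. The other sources return zero. Thus $m=qz_0$, and the instance is valid whenever $\|z_0\|\le\sigma$, which has probability $1-o(1)$.

Consider the *null run*, in which every sample is zero but validation queries are answered truthfully. Its output and its sample counts $n_1,\dots,n_K$ depend only on $z_0$ and the algorithm's coins. By Lemma 6, it fails with probability $1-o(1)$.

Given $z_0$ and the coins, the real run coincides with the null run with probability at least
$$
\frac1K\sum_i(1-q)^{n_i}\ge(1-q)^{\Lambda/K},
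$$
by Jensen's inequality. Letting $d\to\infty$ gives $\delta\ge(1-q)^{\Lambda/K}$. Since $-\log(1-q)\le q/(1-q)$,
$$
\Lambda\ge K(1/q-1)\log(1/\delta).\tag{5}
$$
Now let $q\downarrow N^{-1/2}$. ∎

**Proof of Theorem 3(c).** Let $d=\lfloor K/2\rfloor$. The sources are point masses at $\pm\sigma/2$ times the coordinate vectors, together with one at zero if $K$ is odd. Samples carry no information, and every $m$ with $\|m\|_1\le\sigma/2$ gives a valid instance.

Draw $m\sim\mathcal N(0,s^2I_d)$ with $s=\sigma/(16d)$. By Markov's inequality, the instance is valid with probability at least $7/8$. A correct algorithm therefore succeeds with probability at least $7/16$.

Suppose that $Q\le d/2$, and let $k=d-Q$. Then
$$
\rho^2/s^2=256d^2/N\le256kK/N\le k/64.
$$
By Lemma 6 and (F4), the success probability is at most $\sqrt{e/64}<7/16$, a contradiction. Hence $2Q\ge d+1>K/2$. ∎

**Proof of Theorem 3(d).** Repeat the proof of (b) with $q\in(1/N,1)$, with $\sigma'<\sigma$ satisfying $q\sigma'^2>\rho^2$, and with $z_0\sim\mathcal N(0,\sigma'^2I_d/(qd))$. With probability $1-o(1)$, we have $\|m\|\le\sigma$ and
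$$\mathbb E\|m-z\|^2=q(1-q)\|z_0\|^2\le\sigma^2.$$
The null run again fails with probability $1-o(1)$, so (5) holds. Let $q\downarrow1/N$. ∎

## Appendix E: Putting It Together

**Proof of Theorem 2.** Match has at most $J$ epochs. Suppose that epoch $k$ starts with $F(\bar w)-F^*\le\varepsilon_k/\gamma$, as the first epoch does. By (F1), every $w$ in this sublevel set satisfies $\beta\|w-w^*\|\le\bar\rho_k$. In particular, for $p^{(te)}$-almost every $z$,
$$
\|\nabla F(\bar w)\|\le\bar\rho_k,\qquad\|\nabla f(\bar w;z)\|\le\sigma+\bar\rho_k.
$$
So Lemma 5 applies. Except with probability $\delta_k$,
$$
\|x-\nabla F(\bar w)\|\le(1+\gamma)(1-2\gamma)\rho_k\le(1-\gamma)\rho_k.
$$

On this event, for $w$ in the sublevel set,
$$\|g(w;z)\|\le\beta\|w-\bar w\|+\|x\|\le4\bar\rho_k.$$
Also $\mathbb Eg(w;z)=\nabla F(w)+x-\nabla F(\bar w)$. Whenever $\|\nabla F(w)\|>\rho_k$, this gives
$$\langle\mathbb Eg(w;z),\nabla F(w)\rangle\ge\gamma\rho_k\|\nabla F(w)\|.$$
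By Lemma 2, except with a further probability $\delta_k$, the epoch ends with excess loss at most $\varepsilon_k$. This is the hypothesis of the next epoch. Since $\sum_k2\delta_k\le\delta$, Match is correct.

We count the costs on the event that all calls succeed. The Rollback call in epoch $k$ takes at most
$$1+32\kappa^3\gamma^{-4}+576K\kappa\gamma^{-3/2}\log(e/\delta_k)$$
steps, each using two gradients and one query. Over all epochs, this costs at most $C_\gamma R(\delta)$.

For the Estimate call, the inequality $(u+v)^2\le(1+\gamma)u^2+(1+1/\gamma)v^2$ gives
$$
\frac M\rho=\frac{\gamma^{k/2}\sqrt N+\kappa/\sqrt\gamma}{1-2\gamma},\qquad\frac{M^2}{\rho^2}\le(1+C\gamma)\gamma^kN+C_\gamma\kappa^2.
$$
Summing the gradient bound of Lemma 5 over $k$ gives the claimed $\Lambda$. Since $\ell\le C_\gamma(1+\log\kappa)$, each call makes at most $C_\gamma\kappa K\log(KJ/\delta)$ queries, which gives the claimed $Q$.

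Finally, we stop the algorithm if it would exceed either budget. This does not affect the success event. ∎

**Proof of Corollary 1.** Here $J=\lceil\log_2N\rceil$. For fixed $\kappa$, we have $R(\delta)=O(K\sqrt N\log(1/\delta))$. Part 1 then follows from Theorem 1 and Theorem 3(a, b).

For part 2, if $K\log K=o(\sqrt N)$, then both $K\sqrt N\log(K/\delta)$ and $R(\delta/K)$ are $o(N)$. Theorem 2 gives $\limsup\Lambda^*/N\le1+C\gamma$ for every small $\gamma$, and Theorem 3(a) gives $\liminf\Lambda^*/N\ge1$. The last claim follows from Theorem 3(b). ∎
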